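\documentclass[aps,prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Distribution of Off-Diagonal Scattering Matrix Elements from Unitarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Heidelberg approach to chaotic scattering, the Hamiltonian of the interaction region is a random matrix. Kumar {\it et al.} obtained the distributions of the real and imaginary parts of an off-diagonal scattering-matrix element from a supersymmetric sigma model. We derive their formulas by an elementary method, for the Gaussian unitary and orthogonal ensembles in the limit of large dimension. The proof covers any fixed number of channels, any positive couplings and any energy in the bulk of the spectrum. All moments follow from the covariance of two log-determinants. Unitarity is a linear differential equation for this covariance, and one integration by parts verifies its solution. In the orthogonal case we find that one square root in the published formula must be averaged over both signs. With the positive root alone, the sixth moment is wrong already for ideal coupling.
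\end{abstract}

\maketitle

\noindent
A wave that enters a compound nucleus, a quantum dot or a chaotic microwave cavity leaves it with an amplitude that depends erratically on the energy. Random matrix theory predicts the statistics of such amplitudes from a few average quantities~\cite{MW,FS}. The amplitudes between two different channels are of special interest, since they determine reaction cross sections and transmitted power.

In the Heidelberg approach~\cite{MW,VWZ}, $N$ internal states with Hamiltonian $H$ are coupled to $M$ channels by the columns $W_c$ of a matrix $W$. The scattering matrix is
\begin{equation}
\label{model}
S=1-2\pi i\,W^\dag(E-H+i\pi WW^\dag)^{-1}W,\qquad W_c^\dag W_{c'}=\frac{\gamma_c}{\pi}\delta_{cc'} .
\end{equation}
The density of $H$ is proportional to $\exp(-\beta N\tr H^2/4v^2)$. For $\beta=2$ the matrix $H$ is complex Hermitian. For $\beta=1$ it is real symmetric and $W$ is real. Throughout, $M\ge2$, the couplings $\gamma_c>0$ and the energy $|E|<2v$ are fixed while $N\to\infty$. For two channels $a\ne b$ we seek the limiting distributions $P_s$ of $x_1=\re S_{ab}$ and $x_2=\im S_{ab}$, or equivalently the characteristic functions $R_s(k)=\langle e^{-ikx_s}\rangle$.

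Verbaarschot, Weidenm\"uller and Zirnbauer found the two-point function of $S$ by supersymmetry~\cite{VWZ}. Third and fourth moments~\cite{DB} and the distribution of the diagonal elements~\cite{FSS} came later. Kumar {\it et al.}~\cite{Kumar} then expressed $R_s$ as a twofold integral for $\beta=2$ and a fourfold integral for $\beta=1$. Their calculation, given in full in~\cite{Nock}, requires a saddle-point approximation in superspace, a boundary term, and the integration of up to eight Grassmann variables. The extensions to cross sections~\cite{KDGR} and to other symmetries~\cite{Gluth} use the same method, and the recent analysis of the Ericson transition~\cite{KCDG,KG} starts from its results. We know of no other derivation. It has long been known that $S$ as a whole is distributed according to the Poisson kernel~\cite{MPS,Brouwer,FKN}, but this leaves a number of integrations of order $M^2$ to be done for a single element.

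In this Letter we obtain the formulas of~\cite{Kumar} without doing those integrations. The point is that the two-point function, regarded as a function of the {\it average} $S$ matrix, already determines all higher moments. It is in turn fixed by $SS^\dag=1$. The results are Eqs.~\eqref{RU} and~\eqref{PU} for $\beta=2$, and Eqs.~\eqref{RO} and~\eqref{PO} for $\beta=1$. The latter have the integrand of~\cite{Kumar}, averaged over one sign, and we show that this average cannot be omitted. The only results we import are three standard facts about eigenvalues, stated in Appendix~A.

Put $\Delta=(4v^2-E^2)^{1/2}$ and $\alpha_c=\gamma_c(\Delta+iE)/2v^2$. Let $\sigma$ and $T$ be the diagonal matrices with entries $\sigma_c=(1-\alpha_c)/(1+\alpha_c)$ and $T_c=1-|\sigma_c|^2$. As $N\to\infty$, the matrix~\eqref{model} converges in law to
\begin{equation}
\label{poisson}
S=\sigma+\delta S,\qquad \delta S=T^{1/2}\,U(1+\sigma^*U)^{-1}\,T^{1/2},
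\end{equation}
where $U$ belongs to the $M\times M$ circular ensemble of index $\beta$. This is the Poisson kernel in Brouwer's form~\cite{Brouwer}; Appendix~A contains a proof. The matrix~\eqref{poisson} is unitary whenever all $|\sigma_c|<1$. Since $U$ and $e^{i\theta}U$ have the same law, $\langle\delta S\rangle=0$ and $\langle S_{ab}^n\rangle=0$ for $n\ge1$. With $g_c^\pm=(v^2\pm\gamma_c^2)/(\gamma_c\Delta)$ we have
\begin{equation}
g_c:=\frac2{T_c}-1=g_c^+,\qquad \nu_c:=\frac{2\sigma_c}{T_c}=g_c^--\frac{iE}{\Delta},\qquad |\nu_c|^2=g_c^2-1 .
\end{equation}

We treat the two symmetry classes together by attaching a weight $e_j$ to each integration variable $\lambda_j$,
\begin{align*}
\beta=2:&\quad \lambda_1\in(1,\infty),\ \ \lambda_2\in(-1,1), && (e_1,e_2)=(1,-1),\\
\beta=1:&\quad \lambda_0\in(-1,1),\ \ \lambda_1,\lambda_2\in(1,\infty), && (e_0,e_1,e_2)=(-1,\tfrac12,\tfrac12).
\end{align*}
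In both cases $\sum_je_j=0$ and $\beta/2-e_j^2=(1-\beta/2)e_j$. The measure and the channel factor of~\cite{VWZ,Kumar} are
\begin{equation}
\mathcal J=\frac\beta2\prod_{i<j}|\lambda_i-\lambda_j|^{4e_ie_j/\beta}\prod_j|\lambda_j^2-1|^{(1-2/\beta)e_j},\qquad
\mathcal F=\prod_{c=1}^M\prod_j(g_c+\lambda_j)^{-e_j}.
\end{equation}
Let $y_j=|\lambda_j-1|$ and $r=\sum_jy_j$. The function $\mathcal J$ is integrable outside any neighborhood of the corner $r=0$. At the corner $\mathcal Jd\lambda$ is scale invariant to leading order, $\mathcal Jd\lambda=(1+O(r))\,d\Omega\,dr/r$. The total angular measure may be computed on any section of the cone $y_j>0$, and it equals $\Omega=2/\beta$. Indeed, for $\beta=2$ the section $y_2=1$ gives $\int_0^\infty(1+y_1)^{-2}dy_1=1$. For $\beta=1$ the section $y_0=1$ gives, with $y=y_1+y_2$ and $z^2=y_1y_2$,
\begin{equation*}
\int_0^\infty\!\!\int_0^\infty\frac{|y_1-y_2|\,dy_1dy_2}{2\sqrt{y_1y_2}\,(1+y_1)^2(1+y_2)^2}
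=\int_0^\infty\! dz\int_{2z}^\infty\frac{2\,dy}{(1+y+z^2)^2}=2 .
\end{equation*}

Let $A$ and $B$ be $M\times M$ matrices of norm less than one, symmetric if $\beta=1$, and put $\ell(A)=\tr\ln(1+AU)$. Our central identity is
\begin{equation}
\label{master}
\langle\ell(A)\,\ell(B)^*\rangle=\int d\lambda\,\mathcal J\,\big[F(AB^\dag)-F(0)\big],\qquad
F(\rho)=\prod_j\det\big[\lambda_j+1-(\lambda_j-1)\rho\big]^{-e_j}.
\end{equation}
The difference in brackets is $O(\min(1,r))$, locally uniformly in $A$ and $B$. Hence the integral converges and may be differentiated under the integral sign. Note that $F(\sigma^*\sigma)=\mathcal F$. The second derivatives of Eq.~\eqref{master} give the two-point function of~\cite{VWZ} at equal energies, which we do not assume. Related unitary averages were computed with Schur functions in~\cite{FK}.

Both sides of Eq.~\eqref{master} are power series in the entries of $A$ and $B^*$, so it suffices to prove it for $B=A$. The circular ensembles are invariant under $U\to U_1UU_2$ with unitary $U_1,U_2$, where $U_2=U_1^T$ for $\beta=1$. By the singular value decomposition, in Takagi's form for $\beta=1$, the left side is therefore a symmetric power series $\Psi(\rho)$ in the eigenvalues $\rho_c$ of $AA^\dag$, with $\Psi(0)=0$. The same holds for the right side. We show that both sides solve a differential equation which has only one such solution.

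Take distinct $\rho_c\in(0,1)$ as free parameters and put $A=\sigma=\diag\sqrt{\rho_c}$ in Eq.~\eqref{poisson}. Write $D_c=2\rho_c\partial_{\rho_c}=(g_c^2-1)\partial_{g_c}$. For $c\neq c'$, add $\epsilon$ to the entry $A_{c'c}$, and for $\beta=1$ also to $A_{cc'}$. At $\epsilon=0$ this gives $\partial_\epsilon\ell=(2/\beta)\,\delta S_{cc'}/\sqrt{T_cT_{c'}}$. The sum $\rho_c+\rho_{c'}$ increases by $(2/\beta)|\epsilon|^2$, whereas the product $\rho_c\rho_{c'}$ acquires no term proportional to $\epsilon$, $\epsilon^*$ or $|\epsilon|^2$. Applying $\partial_\epsilon\partial_{\epsilon^*}$ to $\langle|\ell|^2\rangle$, and doing the same for a diagonal entry, we find
\begin{equation*}
\langle|\delta S_{cc'}|^2\rangle=\frac\beta2\,\frac{D_c-D_{c'}}{g_c-g_{c'}}\Psi,\qquad
\langle|\delta S_{cc}|^2\rangle=\partial_{g_c}D_c\Psi .
\end{equation*}
Each row of $S$ has unit length, and therefore
\begin{equation}
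\label{pde}
\mathcal H_c\Psi=T_c,\qquad \mathcal H_c=\partial_{g_c}D_c+\frac\beta2\sum_{c'\ne c}\frac{D_c-D_{c'}}{g_c-g_{c'}} .
\end{equation}
Suppose that two symmetric series without constant term solve Eq.~\eqref{pde} and differ. The lowest homogeneous part of their difference is annihilated by
\begin{equation*}
\partial_{\rho_1}\rho_1\partial_{\rho_1}+\frac\beta2\sum_{c>1}\frac{\rho_1\partial_{\rho_1}-\rho_c\partial_{\rho_c}}{\rho_1-\rho_c}.
\end{equation*}
Let $\prod_c\rho_c^{n_c}$ be its lexicographically leading monomial, so that $n_1\ge n_c$ and $n_1>0$. In the image, $\rho_1^{-1}\prod_c\rho_c^{n_c}$ has the same coefficient multiplied by $n_1^2+(\beta/2)\sum_c(n_1-n_c)>0$. This contradiction proves uniqueness.

It remains to apply $\mathcal H_c$ to the integral. Fix $c$, write $g=g_c$, and define
\begin{equation*}
V_j=\frac{\lambda_j^2-1}{g+\lambda_j}=\lambda_j-g+\frac{g^2-1}{g+\lambda_j},\qquad \Sigma=\sum_j\frac{e_j}{g+\lambda_j}.
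\end{equation*}
We regard $V$ as a vector field in the variables $\lambda_j$. From $D_c\ln\mathcal F=-(g^2-1)\Sigma=\sum_je_j(\lambda_j-V_j)$ we get
\begin{equation*}
\frac{D_c-D_{c'}}{g_c-g_{c'}}\mathcal F=\mathcal F\sum_j\frac{e_jV_j}{g_{c'}+\lambda_j},\qquad
\partial_{g_c}D_c\mathcal F=\mathcal F\Big[\sum_j\frac{e_jV_j}{g+\lambda_j}+(g^2-1)\Sigma^2\Big].
\end{equation*}
Since $\partial_{\lambda_j}\ln\mathcal F=-\sum_{c'}e_j/(g_{c'}+\lambda_j)$, these add up to
\begin{equation*}
\mathcal H_c\mathcal F=-\frac\beta2\,V\cdot\nabla\mathcal F+\mathcal W\mathcal F,\qquad
\mathcal W=(g^2-1)\Sigma^2+\Big(1-\frac\beta2\Big)\sum_j\frac{e_jV_j}{g+\lambda_j}.
\end{equation*}
On the other hand, with $V_j'=\partial V_j/\partial\lambda_j=(2\lambda_j-V_j)/(g+\lambda_j)$,
\begin{equation*}
\frac\beta2\,\frac{\nabla\cdot(\mathcal JV)}{\mathcal J}=\frac\beta2\sum_jV_j'+\sum_{i\ne j}e_ie_j\frac{V_i-V_j}{\lambda_i-\lambda_j}-\Big(1-\frac\beta2\Big)\sum_j\frac{2e_j\lambda_j}{g+\lambda_j}.
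\end{equation*}
The difference quotient is $1-(g^2-1)/[(g+\lambda_i)(g+\lambda_j)]$, so the double sum equals $-(g^2-1)\Sigma^2-\sum_je_j^2V_j'$. The quadratic relation for $e_j$ then reduces the right side to $-\mathcal W$. Thus
\begin{equation}
\label{div}
\mathcal J\,\mathcal H_c\mathcal F=-\frac\beta2\,\nabla\cdot(\mathcal J\mathcal FV).
\end{equation}
The $\mathcal H_c$ are radial forms of Hua's operators~\cite{Hua}, and Eq.~\eqref{div} is a kernel identity of the kind known for deformed Calogero--Sutherland systems~\cite{SV}.

Multiply Eq.~\eqref{div} by a smooth cutoff $\chi(r/\epsilon)$ which vanishes for $r<\epsilon$ and equals one for $r>2\epsilon$. The flow of $V$ exists for all times and preserves the domain, as well as the plane $\lambda_1=\lambda_2$ for $\beta=1$. Both $\chi\mathcal{JF}$ and $\nabla\cdot(\chi\mathcal{JF}V)$ are integrable, so integration by parts produces no boundary term. Near the corner, $\mathcal F=1+O(r)$ and $V\cdot\nabla r=T_c\,r+O(r^2)$. Hence
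\begin{equation*}
\int d\lambda\,\mathcal J\,\mathcal H_c\mathcal F=\lim_{\epsilon\to0}\frac\beta2\int d\lambda\,\mathcal{JF}\;V\cdot\nabla\chi=\frac\beta2\,\Omega\,T_c=T_c .
\end{equation*}
This is Eq.~\eqref{pde}, and Eq.~\eqref{master} is proved.

We now return to the physical $\sigma$ and expand around it. Put $A=\sigma^*-T^{1/2}ZT^{1/2}$ and $B^\dag=\sigma-T^{1/2}Z'T^{1/2}$ with small $Z,Z'$. Then $\ell(A)-\ell(\sigma^*)=\ln\det(1-Z\delta S)$. In $F(AB^\dag)$ we write $\det(1-uAB^\dag)=\det\big(\begin{smallmatrix}1&\sqrt uA\\ \sqrt uB^\dag&1\end{smallmatrix}\big)$ with $u=(\lambda_j-1)/(\lambda_j+1)$, and we factor out the block matrix at $Z=Z'=0$. The outcome is
\begin{equation}
\label{source}
\big\langle\ln\det(1-Z\delta S)\,\ln\det(1-Z'\delta S^\dag)\big\rangle\doteq\int d\lambda\,\mathcal{JF}\prod_j\det\big[1-(Z\oplus Z')C_j\big]^{-e_j}.
\end{equation}
Here $\doteq$ means that we compare Taylor coefficients of positive degree in both $Z$ and $Z'$, taken under the integral sign. The matrix $C_j$ does not mix channels. In channel $c$ it is
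\begin{equation}
C_j=\begin{pmatrix}d_c^j&t_c^j\\ t_c^j&d_c^{j*}\end{pmatrix},\qquad
d_c^j=\frac{\nu_c}{g_c+\lambda_j}-\sigma_c,\qquad t_c^j=\frac{\sqrt{|\lambda_j^2-1|}}{g_c+\lambda_j},
\end{equation}
except that $it_c^j$ replaces $t_c^j$ for the variable in $(-1,1)$. The superscript $j$ is a label.

For $\beta=2$ the moments can be read off. Let $Z_{ba}=z$ and $Z'_{ab}=z'$ be the only nonzero entries. Then Eq.~\eqref{source} becomes
\begin{equation*}
\big\langle\ln(1-zS_{ab})\ln(1-z'S_{ab}^*)\big\rangle\doteq\int d\lambda\,\mathcal{JF}\,\frac{1+zz'\,t_a^2t_b^2}{1-zz'\,t_a^1t_b^1}.
\end{equation*}
For $n,m\ge1$ this says $\langle S_{ab}^nS_{ab}^{*m}\rangle=\delta_{nm}\,n^2\int d\lambda\,\mathcal{JF}\,(t_a^1t_b^1+t_a^2t_b^2)(t_a^1t_b^1)^{n-1}$. As $t_c^1<1$, we may sum the exponential series under the integral. For both $s=1$ and $s=2$ we obtain
\begin{equation}
\label{RU}
R_s(k)=1-\frac{k^2}4\int_1^\infty\! d\lambda_1\int_{-1}^1\! d\lambda_2\,\frac{\mathcal F}{(\lambda_1-\lambda_2)^2}\,(t_a^1t_b^1+t_a^2t_b^2)\,J_0\Big(k\sqrt{t_a^1t_b^1}\Big).
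\end{equation}
With $\Theta$ the step function, Fourier transformation in the sense of distributions gives
\begin{equation}
\label{PU}
P_s(x)=\delta(x)+\frac{\partial^2}{\partial x^2}\int_1^\infty\! d\lambda_1\int_{-1}^1\! d\lambda_2\,\frac{\mathcal F\,(t_a^1t_b^1+t_a^2t_b^2)}{4\pi(\lambda_1-\lambda_2)^2}\,\frac{\Theta(t_a^1t_b^1-x^2)}{\sqrt{t_a^1t_b^1-x^2}} .
\end{equation}
These are the results of~\cite{Kumar} for $\beta=2$.

For $\beta=1$ the sources must be symmetric. We take them to be $2\times2$ matrices in the channels $a,b$. The determinant then contains $\delta S_{aa}$ and $\delta S_{bb}$ as well, and we need a linear operation which removes them. For complex $w$ put $x=\re w$ and $y=|w|^2$. For $n\ge1$ define a polynomial $h_n$, of Gegenbauer type, and a functional $\mathcal T_n$ by
\begin{equation}
h_n(x,y)=\re\big[n\,y\,w^{n-2}-(n-2)w^n\big],\qquad
\mathcal T_nf=h_n\big(\partial_{Z_{ab}},\,4\partial_{Z_{aa}}\partial_{Z_{bb}}\big)f\,\big|_{Z=0}.
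\end{equation}
From $\partial_xw=2w/(w-\bar w)$ and $\partial_yw=-1/(w-\bar w)$ one finds
\begin{equation*}
\partial_xh_n=-2n(n-2)\re w^{n-1},\quad \partial_yh_n=n(n-1)\re w^{n-2},\quad
(4\partial_yy\partial_y-\partial_x^2)h_n=4n(n-1)^2\re w^{n-2}.
\end{equation*}
Take two vectors $\phi_j=(\phi_{aj},\phi_{bj})^T$, $j=1,2$, and put $\Phi=\frac12\sum_j\phi_j^TZ\phi_j$. Let $\zeta_a=\phi_{a1}+i\phi_{a2}$ and $\zeta_b=\phi_{b1}-i\phi_{b2}$. Then $\mathcal T_ne^\Phi$ is $h_n$ at $w=\zeta_a\zeta_b$. A factor of $Z$ in front of $e^\Phi$ differentiates $h_n$, so that for arbitrary numbers $\tau_a,\tau_b$
\begin{align}
\label{rule1}
\mathcal T_n\big[Z_{ab}\,e^\Phi\big]&=-2n(n-2)\re w^{n-1},\\
\label{rule2}
\mathcal T_n\big[(1-\tau_aZ_{aa}-\tau_bZ_{bb}+\tau_a\tau_b\det Z)\,e^\Phi\big]&=\re\big[n\,(\mathcal D_a\zeta_a^{n-1})(\mathcal D_b\zeta_b^{n-1})-(n-2)w^n\big],
\end{align}
where $\mathcal D_c=\bar\zeta_c-2\tau_c\partial_{\zeta_c}$. These are polynomial identities in the $\phi$'s, in which the bar means $\phi_2\to-\phi_2$ and $\re$ is the mean over $\pm\phi_2$. We may thus average them by Wick's rule, denoted by $\mathbb E$, even with complex covariances.

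The functional has the desired property: for every symmetric $2\times2$ matrix $\Gamma$,
\begin{equation}
\label{extract}
\mathcal T_n\ln\det(1-Z\Gamma)=-2^{n+1}(n-1)!\;\Gamma_{ab}^n .
\end{equation}
To see this, write $\det(1-Z\Gamma)^{-1}=\mathbb E\,e^\Phi$ with independent $\phi_1,\phi_2$ of covariance $\Gamma$. The $\Gamma_{aa}$ derivative of the left side of Eq.~\eqref{extract} is the average of the $\tau_a$ derivative of Eq.~\eqref{rule2} at $\tau_b=\Gamma_{bb}$. It vanishes by Wick's rule, because $\mathbb E\,\bar\zeta_b\zeta_b=2\Gamma_{bb}$ and $\mathbb E\,\bar\zeta_b\zeta_a=0$. The same holds for $\Gamma_{bb}$. The $\Gamma_{ab}$ derivative is $-2\,\mathbb E\,\mathcal T_n[(Z_{ab}+\Gamma_{ab}\det Z)e^\Phi]$. Since $\mathbb E\,w^l=l!\,(2\Gamma_{ab})^l$, it equals $-4\,n!\,(2\Gamma_{ab})^{n-1}[(n-1)-(n-2)]$. Integration from $\Gamma=0$ gives Eq.~\eqref{extract}.

We apply $\mathcal T_n$ in $Z$ and $\mathcal T_m$ in $Z'$ to Eq.~\eqref{source}. The left side becomes $2^{n+m+2}(n-1)!\,(m-1)!\,\langle S_{ab}^nS_{ab}^{*m}\rangle$. On the right, the factors $j=1,2$ together equal $\mathbb E\,e^{\Phi+\Phi'}$, where the pairs $(\phi_{cj},\phi'_{cj})$ are independent with covariances $C_j$. The factor $j=0$ is a $4\times4$ determinant. Its expansion in minors of $Z\oplus Z'$ and $C_0$ reads
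\begin{equation}
\label{minors}
(1-\tau_aZ_{aa}-\tau_bZ_{bb}+\tau_a\tau_b\det Z)(1-\tau_a'Z'_{aa}-\tau_b'Z'_{bb}+\tau_a'\tau_b'\det Z')+2t_a^0t_b^0Z_{ab}Z'_{ab}.
\end{equation}
Here the product is to be multiplied out, and in each channel $\tau_c$, $\tau_c'$ and $\tau_c\tau_c'$ stand for the principal minors $d_c^0$, $d_c^{0*}$ and $|d_c^0|^2+(t_c^0)^2$. The last term comes from the only two nonprincipal minors that contribute. Equations~\eqref{rule1} and~\eqref{rule2} therefore apply directly. They produce five terms, each a product of one average in channel $a$ and one in channel $b$.

To evaluate these averages we introduce $p_c^j=t_c^j/8$, $p_c^\pm=p_c^1\pm p_c^2$ and
\begin{equation}
\label{q}
q_c^+=\frac{\nu_c}8\Big(\frac1{g_c+\lambda_1}+\frac1{g_c+\lambda_2}-\frac2{g_c+\lambda_0}\Big),\qquad
q_c^-=\frac{\nu_c}8\Big(\frac1{g_c+\lambda_1}-\frac1{g_c+\lambda_2}\Big).
\end{equation}
Define $\zeta_c'$ from $\phi'$ with the opposite sign of $i$, as $\re$ permits. In either channel the contractions are then
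\begin{equation*}
\mathbb E\,\zeta\zeta=8q^-,\qquad \mathbb E\,\bar\zeta\zeta=8q^++2d^0,\qquad
\mathbb E\,\zeta\zeta'=\mathbb E\,\bar\zeta\bar\zeta'=8p^+,\qquad \mathbb E\,\bar\zeta\zeta'=\mathbb E\,\zeta\bar\zeta'=8p^-,
\end{equation*}
and those of two primed variables are the complex conjugates of the first two. For $\mathcal E=e^{(\xi\zeta+\eta\zeta')/2}$, Wick's rule and the convention in Eq.~\eqref{minors} give
\begin{equation*}
\mathbb E\,\mathcal E=e^X,\quad \tfrac\xi2\,\mathbb E\,\mathcal D\mathcal E=2Ke^X,\quad \tfrac\eta2\,\mathbb E\,\mathcal D'\mathcal E=2K'e^X,\quad
\tfrac{\xi\eta}4\,t^0\,\mathbb E\,\mathcal E=2Qe^X,\quad \tfrac{\xi\eta}4\,\mathbb E\,\mathcal D\mathcal D'\mathcal E=L(1)\,e^X,
\end{equation*}
where, with the channel index suppressed,
\begin{equation}
\label{forms}
\begin{gathered}
X=2p^+\xi\eta+q^-\xi^2+q^{-*}\eta^2,\qquad K=p^-\xi\eta+q^+\xi^2,\qquad K'=p^-\xi\eta+q^{+*}\eta^2,\\
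Q=p^0\xi\eta,\qquad L(u)=2p^+\xi\eta\,u+4(KK'+4Q^2)\,u^2 .
\end{gathered}
\end{equation}
Let $\{f\}$ denote the product over $c=a,b$ of the coefficients of $\xi^n\eta^m$ in $f_c\,e^{X_c}$. Collecting the five terms, we have for $n,m\ge1$
\begin{align}
\label{moments}
\frac{\langle S_{ab}^nS_{ab}^{*m}\rangle}{2^{n+m}\,n!\,m!}=\frac14\int d\lambda\,\mathcal{JF}\;\frac12\sum_\pm\Big[&n(n-2)\,m(m-2)\{1\}-4m(m-2)\{K\}-4n(n-2)\{K'\}\nonumber\\
&+32(n-2)(m-2)\{Q\}+\{L(1)\}\Big].
\end{align}
The mean $\frac12\sum_\pm$ comes from the two symbols $\re$. Reversing both $\phi_2$ and $\phi_2'$ changes nothing, while reversing one of them changes the sign of $\sqrt{\lambda_2^2-1}$ in $t_a^2$ and $t_b^2$. Changing the signs of both $\sqrt{\lambda_1^2-1}$ and $\sqrt{\lambda_2^2-1}$ has no effect, as $\eta\to-\eta$ shows. We may therefore attach the sign to the root of the smaller of $\lambda_1,\lambda_2$, and we do so from now on. The measure $\mathcal J$ remains positive.

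The function $R_1(k)-1$ is the sum of Eq.~\eqref{moments} with weights $(-ik)^{n+m}$. We may include $n=0$ and $m=0$, where the bracket vanishes. All $p$'s and $q$'s are $O(r^{1/2})$ at the corner. All are bounded, except for $p_c^0$ when $g_c=1$, and its square is then compensated by $\mathcal F$. So the sum may be taken under the integral. To pair equal powers in the two channels, multiply $(\xi,\eta)$ by $\sqrt{-ik}\,e^{i\varphi}(e^{-i\psi},e^{i\psi})$ in channel $a$ and by $\sqrt{-ik}\,e^{-i\varphi}(e^{i\psi},e^{-i\psi})$ in channel $b$, and average over $\varphi$ and $\psi$. The numbers $n$ and $m$ become the operators $\hat n=\frac12\xi\partial_\xi$ and $\hat m=\frac12\eta\partial_\eta$.

The angle $\psi$ merely rotates $\nu_a$ and $\nu_b$. So does the passage from $R_1$ to $R_2$, since $\im S_{ab}=\re(-iS_{ab})$ and $-iS$ has the law~\eqref{poisson} with $-i\sigma$ in place of $\sigma$. After shifting $\psi$ by $-\pi/4$, both effects amount to the substitution
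\begin{equation}
\label{subst}
\nu_a\to(-i)^{s-1}\Big(\frac E\Delta+ig_a^-\Big)e^{-2i\psi},\qquad
\nu_b\to-(-i)^{s-1}\Big(\frac E\Delta+ig_b^-\Big)e^{2i\psi}
\end{equation}
in Eq.~\eqref{q}. The remaining factors multiply each quadratic form in channel $c$ by $u_c$, where $u_{a,b}=-ike^{\pm2i\varphi}$. With $\mathcal X=u_aX_a+u_bX_b$, the summed bracket is thus the angular average of $\Pi e^{\mathcal X}$ at $\xi=\eta=1$, where
\begin{align}
\label{Pi}
\Pi(u_a,u_b)=e^{-\mathcal X}\Big[&\hat n(\hat n-2)\,\hat m(\hat m-2)-4u_au_b\big(\hat m(\hat m-2)K_aK_b+\hat n(\hat n-2)K_a'K_b'\big)\nonumber\\
&+32u_au_b(\hat n-2)(\hat m-2)Q_aQ_b+L_a(u_a)L_b(u_b)\Big]e^{\mathcal X}\Big|_{\xi=\eta=1}.
\end{align}
The operators act on everything to their right, and $\Pi$ is a polynomial of degree four without constant term. The $\varphi$ average of $e^{\mathcal X}$ is a Bessel function, and a factor $u_c$ is a derivative with respect to $X_c$. We arrive at
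\begin{equation}
\label{RO}
R_s(k)=1+\frac1{8\pi}\int_{-1}^1\!d\lambda_0\int_1^\infty\!d\lambda_1\int_1^\infty\!d\lambda_2\int_0^{2\pi}\!d\psi\;\mathcal{JF}\;\frac12\sum_\pm\Pi\big(\partial_{X_a},\partial_{X_b}\big)J_0(k\omega),
\end{equation}
with $\omega=2\sqrt{X_aX_b}$ and $X_c=2p_c^++2\re q_c^-$. The derivatives act on $J_0$ only. They are evaluated with
\begin{equation}
\label{bessel}
\partial_{X_a}^{\,j+l}\partial_{X_b}^{\,j}J_0(k\omega)=(-1)^{j+l}\,k^{2j+l}\,(X_b/X_a)^{l/2}J_l(k\omega)
\end{equation}
and its counterpart under $a\leftrightarrow b$. This turns $\Pi J_0$ into $\sum_{d=1}^4\kappa_dk^d$, with precisely the coefficients listed in~\cite{Kumar}; see Appendix~B.

To pass to the distribution, write $\lambda_{1,2}=\cosh(\theta\pm\theta')$, with signed roots $\sinh(\theta\pm\theta')$. Our sign convention means $\theta>0$, and
\begin{equation*}
X_c=\frac{\sinh\theta\,\big(\cosh\theta+g_c\cosh\theta'-\re\nu_c\,\sinh\theta'\big)}{2(g_c+\lambda_1)(g_c+\lambda_2)} .
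\end{equation*}
Because $|\nu_c|<g_c$, both $X_c$ are positive and their ratio is bounded above and below. Each term of Eq.~\eqref{RO} is therefore $k^dJ_l(k\omega)$, with real $\omega$, times an integrable coefficient. Consequently $P_s(x)$ is obtained from Eq.~\eqref{RO}, in the sense of distributions, by the replacements
\begin{equation}
\label{PO}
1\to\delta(x),\qquad k^dJ_l(k\omega)\to i^{\,l-d}\,\frac{\partial^d}{\partial x^d}\,\frac{\cos\big(l\arccos(x/\omega)\big)}{\pi\sqrt{\omega^2-x^2}}\,\Theta(\omega^2-x^2).
\end{equation}
The terms with $d=1,\dots,4$ are the terms $\partial_x^df_d$ of~\cite{Kumar}, again averaged over the sign.

The formulas printed in~\cite{Kumar} contain only the positive roots, and read literally they are not correct. Take $g_a=g_b=1$, so that the $q$'s vanish and the $p$'s are the same in both channels. Put $z_\pm=(p^\pm)^2$ and $z_0=(p^0)^2$. Only $n=m=3$ contributes to the order $k^6$, and the bracket in Eq.~\eqref{moments} is $32z_+[z_+^2-z_+z_-+12z_0z_++2(z_-+4z_0)^2]$. The other sign exchanges $z_+$ and $z_-$. The bracket with positive roots thus exceeds the mean by
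\begin{equation*}
16(z_+-z_-)\big[(z_+-z_-)^2+12z_0(z_++z_-)+32z_0^2\big]>0,
\end{equation*}
and it overestimates the sixth moment. The numerical work in~\cite{Kumar} was done in the variables $\theta,\theta'>0$. Reading the second root there as $\sinh(\theta-\theta')$ includes both signs, which would explain the reported agreement with experiment. The asymptotic integrand in Eq.~(51) of~\cite{KG} likewise contains two terms, with exponents proportional to $z_+$ and $z_-$.

In summary, the distribution of an off-diagonal element in the large-$N$ Heidelberg model follows for $\beta=1,2$ from the invariance of the circular ensembles and from flux conservation. A single divergence identity, Eq.~\eqref{div}, takes the place of the sigma model in both classes. The unitary result is then a geometric series, and the orthogonal result is an application of Wick's rule in two channels.

\section{Appendix A: The limit of large $N$}

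We prove Eq.~\eqref{poisson}. The comparison with a Cauchy ensemble is Brouwer's idea~\cite{Brouwer}. Our control of the distant eigenvalues is close in spirit to the scalar argument of~\cite{AW}.

Let $[\,\cdot\,]$ denote the upper left $M\times M$ block, and put $\mathcal C(U)=-i(1-U)(1+U)^{-1}$. By invariance we may align the $W_c$ with the first $M$ basis vectors. Then
\begin{equation*}
S=2(1+i\mathcal K)^{-1}-1,\qquad \mathcal K=(\re\alpha)^{1/2}[G](\re\alpha)^{1/2},\qquad G=\frac{2v^2}\Delta(E-H)^{-1}.
\end{equation*}
It suffices to show that $[G]$ converges in law to $E/\Delta+\mathcal C(U)$. For this limit, $1+i\mathcal K=1+\alpha-2(\re\alpha)^{1/2}(1+U^{-1})^{-1}(\re\alpha)^{1/2}$, and the Woodbury identity gives
\begin{equation*}
S=\sigma+\frac{2(\re\alpha)^{1/2}}{1+\alpha}\Big(U^{-1}+\frac{1-\alpha^*}{1+\alpha}\Big)^{-1}\frac{2(\re\alpha)^{1/2}}{1+\alpha}.
\end{equation*}
Absorbing the phase of $1+\alpha$ into both sides of $U$ yields Eq.~\eqref{poisson}. This algebra holds whenever $\re\alpha_c>0$, so it also proves unitarity for all $|\sigma_c|<1$.

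We compare $G$ with $\widetilde G=\mathcal C(\mathcal U)$, where $\mathcal U$ belongs to the $N\times N$ circular ensemble. The Schur complement formula gives $[\widetilde G]=\mathcal C(U)$ with $U=\mathcal U_{11}-\mathcal U_{12}(1+\mathcal U_{22})^{-1}\mathcal U_{21}$. This $U$ is unitary, because $[\widetilde G]$ is Hermitian, and it inherits the invariance of $\mathcal U$. Hence it is circular for every $N$.

Write the eigenvalues of $G$ or $\widetilde G$ as $N/x_j$. In terms of the eigenvalues $E_j$ of $H$ and $-e^{i\theta_j}$ of $\mathcal U$, we have $x_j=N\Delta(E-E_j)/2v^2$ and $x_j=N\tan(\theta_j/2)$, respectively. We use three known facts.

(i) In both cases the point process $\{x_j\}$ converges in law to the same stationary process, the sine process of index $\beta$ and density $1/\pi$~\cite{Mehta}.

(ii) For $E$ in the bulk and small $\epsilon>0$, the mean square deviation of $N^{-1}\tr(E+i\epsilon-H)^{-1}$ from its semicircle value is at most $C(N\epsilon)^{-2}$, up to a term exponentially small in $N$~\cite{BMP}.

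(iii) In both circular ensembles, $\langle|\tr\mathcal U^n|^2\rangle\le2n$ for $n\ge1$~\cite{Haake}.

Define $m_N(y)=\sum_j(x_j+iy)^{-1}$ for $y\ge1$. Then
\begin{equation}
\label{local}
\limsup_{N\to\infty}\,\langle|m_N(y)-m_\infty|^2\rangle\le C/y^2,
\end{equation}
with $m_\infty=E/\Delta-i$ for $G$ and $m_\infty=-i$ for $\widetilde G$. For $G$ this is (ii). For $\widetilde G$ it follows from (iii) and the geometric series
\begin{equation*}
m_N(y)=\frac{-i}{N+y}\Big[N+(1+\varrho)\sum_{n\ge1}\varrho^{\,n-1}\tr(-\mathcal U)^n\Big],\qquad \varrho=\frac{N-y}{N+y},
\end{equation*}
in which the traces are centered and uncorrelated by phase invariance.

The eigenvectors of either matrix are Haar distributed and independent of the eigenvalues. Its block therefore has the law of $Y^{-1/2}\,\Xi\,Y^{-1/2}$, where $\Xi=\sum_j\chi_j\chi_j^\dag/x_j$ and $Y=N^{-1}\sum_j\chi_j\chi_j^\dag$. The $\chi_j$ are independent standard Gaussian $M$-vectors, real for $\beta=1$ and complex for $\beta=2$, so $Y\to1$ in probability. Now consider
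\begin{equation*}
\Xi-\re m_N(y)=\sum_j\Big(\frac{\chi_j\chi_j^\dag}{x_j}-\frac{x_j}{x_j^2+y^2}\Big).
\end{equation*}
By (i), the part with $|x_j|\le y^2$ has the same limiting law in the two cases, since the limiting process almost surely has no point at $0$ or $\pm y^2$. Given the $x_j$, each entry of the remainder has mean and variance bounded in modulus by
\begin{equation*}
2\sum_{|x_j|>y^2}x_j^{-2}\le4y^{-2}\,|\im m_N(y^2)| .
\end{equation*}
Let $N\to\infty$ and then $y\to\infty$. By Eq.~\eqref{local}, the remainder tends to zero and $\re m_N(y)$ tends to $\re m_\infty$, both in probability. For $\widetilde G$ we already know that $\Xi$ converges in law to $\mathcal C(U)$. Hence so does $\Xi-E/\Delta$ for $G$, as required.

\section{Appendix B: Expansion into the coefficients $\kappa_{ij}$}

This expansion is needed only to compare Eq.~\eqref{RO} with~\cite{Kumar}. After the substitution~\eqref{subst}, our $q_a^\pm$, $q_b^\pm$, $X_a$, $X_b$ are the quantities $q_a^\pm e^{-2i\psi}$, $-q_b^\pm e^{2i\psi}$, $X$, $Y$ of that paper. Treat $u_a,u_b$ as real symbols and put, at $\xi=\eta=1$,
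\begin{gather*}
p=u_ap_a^++u_bp_b^+,\qquad q=u_aq_a^-+u_bq_b^-,\qquad h=p+q,\\
\mu=p_a^-q_b^++q_a^+p_b^-,\qquad K_c=p_c^-+q_c^+,\qquad \Lambda_c=|K_c|^2+4(p_c^0)^2 .
\end{gather*}
The product rule gives
\begin{equation*}
\hat n(\hat n-2)\,fe^{\mathcal X}=\big[(h^2-\tfrac32p-q)f+2h\,\hat nf+\hat n(\hat n-2)f\big]e^{\mathcal X},
\end{equation*}
and likewise for $\hat m$ with $h^*$ and $q^*$. When differentiated, $p$, $q$ and $q^*$ carry the factors $\xi\eta$, $\xi^2$ and $\eta^2$. The homogeneous parts of Eq.~\eqref{Pi} are then
\begin{align*}
\Pi_1={}&\tfrac98\,p,\\
\Pi_2={}&|q|^2-\tfrac14p^2+u_au_b\big(4p_a^+p_b^++8p_a^-p_b^-+32p_a^0p_b^0+6\re\mu\big),\\
\Pi_3={}&2p|h|^2-\re\big[h^2(3p+2q^*)\big]+8u_au_b\big(u_ap_b^+\Lambda_a+u_bp_a^+\Lambda_b\big)\\
&+4u_au_b\re\big[p\,(\mu+3q_a^+q_b^+-p_a^-p_b^-)+2q^*(q_a^+q_b^+-p_a^-p_b^-)-4p_a^0p_b^0(3p+4q)\big],\\
\Pi_4={}&|h|^4-8u_au_b\re\big(K_aK_b\,h^{*2}\big)+32u_au_b\,p_a^0p_b^0\,|h|^2+16u_a^2u_b^2\Lambda_a\Lambda_b .
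\end{align*}
By Eq.~\eqref{bessel}, $\Pi_d$ produces $\kappa_dk^d$. The monomials $u_a$, $u_au_b$, $u_a^2$, $u_a^2u_b$, $u_a^3$, $u_a^2u_b^2$, $u_a^3u_b$, $u_a^4$, together with their images under $a\leftrightarrow b$, give in this order the coefficients $\kappa_{11}$, $\kappa_{21}$, $\kappa_{22}$, $\kappa_{31}$, $\kappa_{32}$, $\kappa_{41}$, $\kappa_{42}$, $\kappa_{43}$ in the Appendix of~\cite{Kumar}.

\end{document}
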